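\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{Condition}{Condition}[section]
\newtheorem{Procedure}{Procedure}
\newtheorem{Integrator}{Integrator}
\newtheorem{Remark}{Remark}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{From frozen to time-ordered exponentials: integrating high-dimensional
oscillatory linear systems with slowly varying coefficients in nearly matrix
multiplication time}
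\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A(t)$ be an $n\times n$ matrix polynomial that is Hermitian up to a bounded
term and has norm at most $\omega$ on $[0,1]$. We compute the propagator of
$i\dot u=A(t)u$ to accuracy $\delta$ with an expected number of exact arithmetic
operations bounded by $n^\theta$ times a polynomial in $\deg A$ and
$\log(n\omega/\delta)$, where $\theta>2$ is any admissible exponent of matrix
multiplication. The method (i) needs no spectral gap and no assumption on
eigenvalue crossings; (ii) gives an exactly symplectic approximate flow for stiff
oscillators whose stiffness matrix is a prescribed, uniformly positive definite
polynomial in time; (iii) also shows that, after preprocessing at the same cost,
the exponential $e^{-iH(t)}$ of any member of a one-parameter Hermitian polynomial
family can be applied to a vector in nearly quadratic time. The main step is a
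cutting of the time--energy plane along an algebraic curve of small degree,
obtained from an approximate root of the characteristic polynomial.
\end{abstract}

\section{Introduction}

This paper studies the cost of integrating the stiff linear system
\begin{equation}\label{osc}
  \ddot x=-\epsilon^{-1}K(t)x,\qquad x\in\mathbb{R}^{d_f},\quad 0\le t\le 1,
\end{equation}
when $\epsilon^{-1}$ and $d_f$ are both large. It describes the fast variables of
a mechanical system with stiff potential $\frac12\epsilon^{-1}x^TK(q)x$ along a
given path of the slow variables $q$. A change of variables turns it into a
special case of
\begin{equation}\label{ode}
  i\dot u=A(t)u,\qquad u\in\C^n,\qquad \|A(t)\|\le\omega,\qquad
  \|A(t)-A(t)^*\|\le\sigma,
\end{equation}
with $\omega\approx\epsilon^{-1/2}$ and $\sigma$ independent of $\epsilon$.
Equation \eqref{ode} also covers adiabatic quantum dynamics and multistate
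Landau--Zener problems.

Tao, Owhadi and Marsden \cite{TOM} freeze $K$ over a coarse step and compute the
frozen flow symplectically with $\mathcal{O}(\log\epsilon^{-1})$ matrix products.
They also try to save work by updating one exponential into the next. This raises
two questions. Can the flow of \eqref{osc} itself be obtained at a comparable
price, in every dimension? And does each member of a slowly varying family of
exponentials require a matrix product at all?

Freezing does not answer the first question. If
$A(t)=\omega\left[\begin{smallmatrix}\cos t&\sin t\\ \sin t&-\cos t\end{smallmatrix}\right]$
and the step $h$ satisfies $\omega h\in2\pi\mathbb{Z}$, every frozen exponential
is the identity, while for large $\omega$ the true solution follows the rotating
eigenvectors. Adiabatic and phase function methods \cite{JL,HLW,HB} follow the
eigenvectors correctly, but they must refine or restart near crossings of
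eigenvalues. Even $A_0+tA_1$ can have $n(n-1)/2$ narrowly avoided crossings, so
treating them one at a time takes of order $n^2$ dense factorizations.

We answer both questions. Fix $\theta\in(2,3]$ such that $n\times n$ matrices can
be multiplied in $\mathcal{O}(n^\theta)$ operations. Let the coefficients be
polynomials of degree $m$, and let $\tilde{\mathcal{O}}$ hide a polynomial in $m$,
$\sigma$ and $\log(n\omega/\delta)$, where $\delta$ is the accuracy.
\begin{enumerate}
\item The propagator of \eqref{ode}, fast phases included, can be computed in
$\tilde{\mathcal{O}}(n^\theta)$ expected operations, with no hypothesis on the
spectrum (Theorem \ref{main}).
\item If $K$ and $K^{-1}$ are bounded, an exactly symplectic approximation to the
flow of \eqref{osc} can be computed in $\tilde{\mathcal{O}}(d_f^\theta)$ expected
operations (Corollary \ref{symp}).
\item For a Hermitian family $H(t)$, after $\tilde{\mathcal{O}}(n^\theta)$
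expected operations of preprocessing, $e^{-iH(t)}v$ can be computed for any $t$
and $v$ in $\tilde{\mathcal{O}}(n^2)$ operations (Theorem \ref{static}). With one
slow variable, this lowers the cost of the stiff substep of \cite{TOM} from matrix
products to $\tilde{\mathcal{O}}(d_f^2)$ (Corollary \ref{step}).
\end{enumerate}
The first task contains approximate matrix multiplication. Indeed, for the
constant $3\times3$ block matrix $A$ with $B,C$ on its superdiagonal and zeros
elsewhere, $e^{-iA}$ has the block $-BC/2$.

These are complexity results in exact arithmetic. The powers of the logarithms are
large, and we give neither a rounding error analysis nor an implementation. The
first two results concern a prescribed slow path. We do not claim uniform
convergence for the nonlinear system in which $x$ acts back on $q$.

\section{The proposed method}

\subsection{General methodology}

We count real arithmetic operations, square roots, comparisons and draws of a
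standard normal variable. Randomness will affect the running time, but never the
error bound. Inverses, determinants, Cholesky factors and orthonormal bases of
column spaces cost $\mathcal{O}(n^\theta)$ \cite[Ch.~16]{BCS}.

We write $\Id$ for the identity matrix, $\|\cdot\|_F$ for the Frobenius norm,
$\|\cdot\|_I$ for the supremum of the norm over an interval $I$, and
$A^\sharp(t)=A(\bar t)^*$. The disc of radius $\lambda|I|$ about the midpoint of
$I$ is $\Delta(I,\lambda)$, and $3I$ is the concentric interval of length $3|I|$.
A vector or matrix polynomial $f$ of degree at most $m\ge1$ satisfies
\begin{equation}\label{markov}
\begin{gathered}
 \|f'\|_I\le \frac{2m^2}{|I|}\|f\|_I,\qquad
 \|f(t)\|\le2\|f\|_I\ \text{ if }\dist(t,I)\le\frac{|I|}{3m^2},\\
 \|f\|_I^2\le\frac{(m+1)^2}{|I|}\int_I\|f\|^2\quad\text{for a Hilbert norm}.
\end{gathered}
\end{equation}
These are Markov's inequality, its consequence by Taylor expansion, and a
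consequence of Legendre expansion.

\begin{Condition}[Normalized problem of size $(n,L)$]
We have $n\le e^L$ and $\deg A\le L$, and on $[-3,3]$ we have $\|A\|\le e^L$ and
$\|A-A^*\|\le1$. The task is to find the propagator from $-1$ to $1$ within
$e^{-L}$.
\end{Condition}

\begin{lemma}\label{reduce}
Let $m,\omega,\sigma\ge1$, and let $A$ have degree at most $m$ and satisfy
\eqref{ode} on an interval $I$ with $|I|\le2$. Its propagator over $I$ is obtained
within $\delta$ by solving $\mathcal{O}(m^2+\sigma)$ normalized problems of size
$(n,L)$ with $L=\mathcal{O}(\sigma+\log(mn\omega/\delta))$ and multiplying the
results.
\end{lemma}
\begin{proof}
Cut $I$ into $\mathcal{O}(m^2+\sigma)$ pieces of half-length
$h\le\min(|I|/(18m^2),1/(4\sigma))$. For a piece centered at $t_0$, put
$B(s)=hA(t_0+hs)$. By \eqref{markov}, $\|B\|\le2\omega$ and
$\|B-B^\sharp\|\le1/2$ for $|s|\le6$. Truncating $B$ at degree $L$ changes it by
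$\mathcal{O}(\omega2^{-L})$ on $[-3,3]$. All partial propagators of $A$ have norm
at most $e^\sigma$, so Duhamel's formula gives the claim.
\end{proof}

Until Theorem \ref{main} we consider a normalized problem. Set
\[
 b=\lceil 58/(\theta-2)\rceil,\qquad r=L^b,\qquad k=n/r .
\]
The number $k$ may be less than one. We assume that $L$ is an integer exceeding a
constant that depends on $\theta$, so that each fixed power of $rL$ below is less
than $e^L$. A quantity is \emph{moderate} if it is at most $e^{\mathcal{O}(L)}$.
An error is \emph{negligible} if it can be made smaller than $e^{-CL}$, for any
desired constant $C$, by increasing the constant in a truncation order. Such
constants are chosen after the moderate bounds that they have to beat.

We will cut the $(t,E)$ plane, where $E$ is the energy, into
$r^2L^{\mathcal{O}(1)}$ curved trapezoids. Up to explicit boundary terms, the part
of any solution that lives in one trapezoid takes its values in a fixed subspace
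of dimension $kL^{\mathcal{O}(1)}$. We solve the compressed systems recursively
and join them by least squares. The recursion contracts because
$r^2k^\theta=r^{2-\theta}n^\theta$.

\subsection{Cutting the time--energy plane}\label{cutting}

Let $H=(A+A^\sharp)/2$. Fix a moderate power of two $W\ge e^L$ with
$W\ge2+2\max_{|t|\le3}\|A(t)\|$. For $(t,E)\in\C^2$ and $e^{-L}\le\eta\le4W$,
define an $n\times2n$ matrix and its potential by
\[
 N_\eta(t,E)=\begin{bmatrix}H(t)-E\Id&\eta\Id\end{bmatrix},\qquad
 \Phi_\eta=\log\det(N_\eta N_\eta^*).
\]
By the Cauchy--Binet formula, $\Phi_\eta$ is the logarithm of a sum of squared
moduli of polynomials, so it is plurisubharmonic. When $t$ and $E/W$ range over
fixed bounded sets, $|\Phi_\eta|=\mathcal{O}(nL)$ and the gradient of $\Phi_\eta$
is moderate.

Let $P(t,z)$ be a squarefree real polynomial that is divisible by $z^2-1$, has no
nonconstant factor depending only on $t$, and has degree at most $D$. Here $D$ is
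a fixed constant multiple of $rL^4$. An \emph{arc} is a connected component of
$\{P=0,\ \partial_zP\ne0\}$ in $(-1,1)\times[-1,1]$. It is the graph of a function
$\zeta$ on an open interval. An \emph{atom} is a dyadic subinterval of $[-1,1]$ of
length $1/W$.

\paragraph{Walls.} For each arc we examine dyadic intervals $I$, starting with
$[-1,1]$. We accept $I$ if the following three tests succeed.
\begin{enumerate}
\item[(a)] $I$ lies in the closure of the domain of $\zeta$.
\item[(b)] $\zeta$ extends holomorphically to $\Delta(I,8)$ as a simple root of
$P(t,\cdot)$.
\end{enumerate}
In that case $\zeta$ is identically $\pm1$ or omits both values, so by Schottky's
theorem it is $\mathcal{O}(1)$ on $\Delta(I,4)$. Let $c$ be a real polynomial of
degree $\mathcal{O}(L)$ such that $c-W\zeta$ is negligible on $\Delta(I,2)$. Put
$N(t)=N_\eta(t,c(t))$, and let $\Pi$ be the value of the projector
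$N^*(NN^*)^{-1}N$ at the midpoint of $I$.
\begin{enumerate}
\item[(c)] For each $\eta=1,2,4,\ldots,4W$,
\begin{equation}\label{nu}
 \nu_\eta:=\min_{\hat X}\frac1{|I|}\int_I\|\hat X(t)N(t)-\Pi\|_F^2\,dt\le k .
\end{equation}
Here $\hat X$ ranges over the $2n\times n$ matrix polynomials of a degree
$\mathcal{O}(L)$ fixed in Lemma \ref{jensen}.
\end{enumerate}
An accepted interval gives a \emph{wall} $\gamma=(I_\gamma,c_\gamma)=(I,c)$. A
rejected interval that is not an atom is bisected, and the halves that meet the
domain of $\zeta$ are examined. A rejected atom gives a \emph{dummy wall} if the
arc lies over the points immediately to the right of its left endpoint, and is
discarded otherwise. Walls of arcs on $z=\pm1$ are \emph{outer} and have $c=\pm W$.
The other dummy walls have $c=0$.

\paragraph{Trapezoids.} The walls over an atom correspond exactly to the arcs
immediately to the right of its left endpoint. They are therefore ordered, and the
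first and last are outer. Consider a maximal run of atoms over which the same two
walls $\gamma_-,\gamma_+$ are adjacent, and write $c_\pm$ for their polynomials.
If $c_+-c_-$ is not constant, split the run by isolating every atom on which it
takes one of the values $1,2,4,\ldots,4W$. The resulting pieces
$\tau=(I_\tau,\gamma_-,\gamma_+)$ are the \emph{trapezoids}.

A trapezoid is \emph{thin} if $|I_\tau|\,\|c_+-c_-\|_{I_\tau}\le L^7$, and
\emph{wide} otherwise. A wide trapezoid is longer than an atom, so its walls passed
the tests. It has a \emph{width} $\eta\le4W$, a power of two, with
\begin{equation}\label{wide}
 \eta/2\le c_+-c_-\le\eta\ \text{ on }I_\tau,\qquad \eta|I_\tau|>L^7 .
\end{equation}
Let $t_\tau$ be the left endpoint of $I_\tau$. A wide trapezoid is \emph{crowded}
if
\begin{equation}\label{crowded}
 \tr\Big[\eta^2\big((H(t_\tau)-c_-(t_\tau))^2+\eta^2\big)^{-1}\Big]>k .
\end{equation}

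We need a curve $P=0$ with no crowded trapezoid. It must follow every large
cluster of eigenvalues, although its degree does not grow with $n$. We obtain it
from a polynomial that behaves like a $\kappa$-th root of $\det(H(t)-E)$. Put
\[
 \kappa=k/L^2,\qquad \varphi(t,z)=\frac{1}{2\kappa}\Phi_{e^{-L}}(t,Wz),\qquad
 D_0=C_0rL^3,
\]
where $C_0$, and then $C_1$ below, are large constants.

\begin{Procedure}\label{curve}
Start with an empty set $\cX\subset\C^2$ and repeat the following.
\begin{enumerate}
\item On complex polynomials $p(t,z)$ of degree at most $D_0$, with Euclidean
coefficient norm $|p|_2$, form
\[
 \cQ(p)=e^{-2D_0}|p|_2^2+\sum_{x\in\cX}|p(x)|^2e^{-2\varphi(x)} .
\]
Draw $p$ with independent standard complex Gaussian coordinates in a
$\cQ$-orthonormal basis. Draw again if $\cQ(p)>e^L$.
\item Form $(z^2-1)\prod_{y=1,2,4,\ldots,W}\re p(t,z+iy/W)$, taking real parts of
coefficients and omitting zero factors. Remove repeated factors and factors
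depending only on $t$. Call the result $P$, and build its trapezoids.
\item Stop if no trapezoid is crowded. Otherwise take a crowded $\tau$, let
$y=\eta/8$, and let $E_0$ be an integer nearest to $(c_++c_-)(t_\tau)/2$. Test the
points $x=(t_\tau,(E_0+iy+E)/W)$ for $C_1D_0$ equally spaced $E$ on the circle
$|E|=y/2$. If one of them has $|p(x)|\ge e^{\varphi(x)+L}$, add it to $\cX$.
\end{enumerate}
\end{Procedure}

\begin{Remark}\label{round}
One round costs $n^\theta(rL)^{\mathcal{O}(1)}$. Indeed, rounding $p$ to
$\mathcal{O}(D_0)$ bits and evaluating $\varphi$ within a small additive constant
do not affect the estimates below. Finding and ordering the arcs, expanding
$\zeta$, and testing (a) and (b) are then standard problems on algebraic sets in a
fixed number of variables. They take time polynomial in the degree and bit length
\cite{BPR}. For (b), one follows the root along the segment from the midpoint of
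$I$ to each zero in $\Delta(I,8)$ of the discriminant or leading coefficient of
$P$. Test (c) consists of least squares problems of order $\mathcal{O}(nL)$. The
number of tests is bounded in Lemma \ref{count}.
\end{Remark}

\subsection{Compressed systems and their assembly}\label{assembly}

Let $\tau$ be wide, of width $\eta$. Let $X$ consist of the first $n$ rows of the
minimizer in \eqref{nu} for the wall $\gamma_-$ and this $\eta$. Put
$Y=\Id-X(A-c_-)$. Lemma \ref{dimension} provides a subspace $S\subset\C^n$ of small
dimension such that the orthogonal projector $\Theta$ onto $S^\perp$ satisfies
\begin{equation}\label{small}
 \|\Theta Y\|_{I_\tau}\le\tfrac1{40},\qquad
 \eta\|\Theta X\|_{I_\tau}\le\tfrac1{40}.
\end{equation}
Define a differential operator $\cT$ and matrix polynomials $F_{jl}$ by
\[
 \cT=\Theta\Big(Y+iX\frac{d}{dt}\Big),\qquad
 \cT^j=\sum_{l\le j}F_{jl}(t)\frac{d^l}{dt^l}.
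\]
Let $\ell$ be a large constant multiple of $L$. Let $S'$ be the span of the images
of $S$ under all coefficients of all $F_{jl}$ with $0\le j<\ell$. Let the columns
of $Q$ be an orthonormal basis of $S'$, and put $A_\tau=Q^*AQ$. For a thin
trapezoid we take $S'=\{0\}$.

Write $\cL=i\,d/dt-A$. Each wall has a carrier $e_\gamma=\exp(-i\int c_\gamma)$,
with the integral taken from the left endpoint of $I_\gamma$. Let $\cB_\tau$ be the
class of functions $e_+g_++e_-g_-$, where $g_\pm$ are vector polynomials of degree
at most $L^3$ if $\tau$ is wide, and at most $L^9$ if it is thin. The trial
functions on $I_\tau$ are
\begin{equation}\label{trial}
 y_\tau=Qv+b_\tau,\qquad b_\tau\in\cB_\tau,\qquad i\dot v-A_\tau v\in\cB_\tau .
\end{equation}
Each wall also has an unknown source $f_\gamma=e_\gamma g_\gamma$ with
$\deg g_\gamma\le L^2$, and we set $f_\gamma=0$ on outer walls. The vector $\xi$ of
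unknowns consists of the values $v(t_\tau)$ and the Legendre coefficients of all
these polynomials. Its length is $n(rL)^{\mathcal{O}(1)}$.

Extend each $y_\tau$ by zero and put $y=\sum_\tau y_\tau$. For an initial vector
$u_0$, define
\begin{equation}\label{res}
 \cR(\xi)=\sum_\tau\int_{I_\tau}\|\cL y_\tau-f_{\gamma_+}+f_{\gamma_-}\|^2
 +\sum_{t}\|y(t+)-y(t-)\|^2 .
\end{equation}
The last sum runs over the left endpoints of trapezoids, with the convention
$y(-1-)=u_0$.

\begin{Integrator}\label{int}
Given a normalized problem, proceed as follows.
\begin{enumerate}
\item Run Procedure \ref{curve}, and compute $Q$ for every wide trapezoid.
\item Approximate the Hermitian form $\cR$ in $(\xi,u_0)$ by a form $\tilde\cR$,
and approximate the map $\xi\mapsto y(1-)$. Use recursive calls as in Lemma
\ref{gram}.
\item Minimize $\tilde\cR(\xi)+2\alpha^2\|\xi\|^2$, where
$\alpha=e^{-\mathcal{O}(L)}$ is fixed in the proof of Theorem \ref{main}. Return
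the matrix of the resulting linear map $u_0\mapsto y(1-)$.
\end{enumerate}
\end{Integrator}

\section{Analysis}

\subsection{Size of the cutting}

\begin{lemma}\label{jensen}
Suppose that (a) and (b) hold. Let $J$ be the mean of $\Phi_\eta(t,c(t))$ over the
boundary of $\Delta(I,2)$ minus its value at the center, where $\eta\ge1$. Then
$\nu_\eta\le8J$ up to a negligible error.
\end{lemma}
\begin{proof}
Rescale $\Delta(I,2)$ to the unit disc, so that $I=[-1/4,1/4]$. On the unit circle
$NN^*$ is a positive definite trigonometric polynomial. By the matrix
Fej\'er--Riesz theorem \cite{DR}, it equals $OO^*$ there, for a matrix polynomial
$O$ that is invertible on the closed disc. By the maximum principle,
$\|O^{-1}\|\le1$.

Put $V=O^{-1}N=\sum_jV_jt^j$. On the circle $VV^*=\Id$, so the singular values
$s_1,\ldots,s_n$ of $V_0$ are at most one. Since $\log|\det O|$ is harmonic,
$\log\det V_0V_0^*=-J$. Parseval's identity gives
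\[
 \sum_{j\ge1}\|V_j\|_F^2=\sum_i(1-s_i^2)\le-\sum_i\log s_i^2=J .
\]
Hence $\|V(t)-V_0\|_F^2\le J$ on $I$. The matrices $V_0$ and $N(0)$ have the same
row space, so $\|V_0^*V_0-\Pi\|_F^2=\sum_i(1-s_i^2)^2\le J$. Therefore
$\|V_0^*O^{-1}N-\Pi\|_F\le2\sqrt J$ on $I$. Take for $\hat X$ a Taylor polynomial
of $V_0^*O^{-1}$ of degree $\mathcal{O}(L)$.
\end{proof}

\begin{lemma}\label{count}
For every $P$ as in Section \ref{cutting}, the numbers of intervals examined and of
walls are $\mathcal{O}(LD^2)$, and the number of trapezoids is
$\mathcal{O}(L^3D^2)=\mathcal{O}(r^2L^{11})$. At most $D$ trapezoids lie over any
atom.
\end{lemma}
\begin{proof}
Call $(t_*,z_*)$, with $t_*\in\C$, \emph{critical} if $z_*$ is a multiple root of
$P(t_*,\cdot)$, or if $z_*=\infty$ and the leading coefficient $a(t)$ of $P$ in $z$
vanishes at $t_*$. Its multiplicity $e$ is the number of roots that tend to $z_*$
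as $t\to t_*$. Where $a(t_*)\neq0$, the discriminant vanishes to order at least
$\sum(e-1)$. The discriminant is nonzero of degree $\mathcal{O}(D^2)$, and $a$ has
at most $D$ zeros. So the critical points have total multiplicity
$\mathcal{O}(D^2)$. Arcs end at critical points or at $t=\pm1$, so there are
$\mathcal{O}(D^2)$ arcs.

Fix a dyadic length. We count the rejections of intervals of that length.

Test (a) fails at most twice per arc.

Suppose that (a) holds and (b) fails. Then the continuation of $\zeta$ along some
radius of $\Delta(I,8)$ reaches a critical point. For a given $I$, distinct arcs
continue to distinct roots, so at most $e$ of them first reach a given critical
point of multiplicity $e$. Each $t_*$ lies in $\mathcal{O}(1)$ of the discs. This
gives $\mathcal{O}(D^2)$ rejections.

Suppose that only (c) fails, for some $\eta$. Let $\mu$ be the Riesz measure of the
smooth subharmonic function $\Phi_\eta(t,W\zeta(t))$. Let $J(\rho)$ be its mean on
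the circle of radius $\rho$ about the midpoint of $I$, minus its central value.
Since $k\ge e^{-L}$, Lemma \ref{jensen} gives $J(2|I|)\ge k/10$. The gradient of
the function is moderate, so $J(\rho)\le k/20$ for some
$\rho=e^{-\mathcal{O}(L)}$. By Jensen's formula,
\begin{equation}\label{mass}
 k/20\le \mu(\Delta(I,2))\log(2|I|/\rho)=\mathcal{O}(L)\,\mu(\Delta(I,2)).
\end{equation}
Now sum over all roots $z_j(t)$ of $P(t,\cdot)$:
\[
 G(t)=\sum_j\Phi_\eta(t,Wz_j(t))+2n\log|a(t)| .
\]
This function is subharmonic outside a finite set. We have
$\Phi_\eta(t,Wz)\le2n\log^+|z|+2nL\log^+|t|+\text{const}$. Also, the Mahler measure
$|a|\prod_j\max(1,|z_j|)$ is at most the sum of the moduli of the coefficients of
$P(t,\cdot)$. Hence $G\le2nD(L+1)\log^+|t|+\text{const}$. So $G$ extends to a
subharmonic function on $\C$ of total Riesz mass at most $2nD(L+1)$.

For a given $I$, the measures $\mu$ of distinct arcs sum to at most the Riesz
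measure of $G$. The discs $\Delta(I,2)$ have bounded overlap, and there are
$\mathcal{O}(L)$ values of $\eta$. By \eqref{mass}, test (c) fails
$\mathcal{O}(nDL^3/k)=\mathcal{O}(D^2)$ times.

There are $\mathcal{O}(L)$ dyadic lengths, which gives the first claim. As $t$
increases, each insertion or deletion of a wall creates at most two adjacent pairs.
So there are $\mathcal{O}(LD^2)$ maximal runs, and each is split into
$\mathcal{O}(L^2)$ pieces. The last claim holds because $\deg P\le D$.
\end{proof}

\subsection{Finding the curve}

Let $\mathbb{B}_\rho$ be the ball of radius $\rho$ about the origin in $\C^2$. We
use the following case of the Ohsawa--Takegoshi theorem \cite{OT}, in the way that
Demailly \cite{De} does. \emph{There is a constant $C$ such that, for every
continuous plurisubharmonic $\varphi$ on $\mathbb{B}_8$ and every
$x\in\mathbb{B}_8$, some holomorphic $f$ satisfies $f(x)=e^{\varphi(x)}$ and
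$\int_{\mathbb{B}_8}|f|^2e^{-2\varphi}\le C$.}

\begin{lemma}\label{peak}
For each $x\in\mathbb{B}_3$ there is a polynomial $p_x$ of degree at most $D_0$
with
\[
 |p_x(x)|\ge\tfrac12e^{\varphi(x)},\qquad
 |p_x|\le e^{\varphi+\mathcal{O}(L)}\ \text{on }\mathbb{B}_3,\qquad
 |p_x|_2\le e^{D_0}.
\]
\end{lemma}
\begin{proof}
On $\mathbb{B}_8$ we have $|\varphi|=\mathcal{O}(nL/\kappa)=\mathcal{O}(rL^3)$, and
$\varphi$ varies by at most one on balls of a radius $e^{-\mathcal{O}(L)}$. The
mean value inequality on such balls gives $|f|\le e^{\varphi+\mathcal{O}(L)}$ on
$\mathbb{B}_7$. The Taylor polynomial of $f$ of degree $D_0$ differs from $f$ on
$\mathbb{B}_3$ by at most $e^{\mathcal{O}(rL^3)}(3/7)^{D_0}$. Its coefficient norm
is at most the supremum of $|f|$ on the unit torus. Take $C_0$ large.
\end{proof}

\begin{lemma}\label{stop}
Procedure \ref{curve} stops after $\mathcal{O}(D_0^3)$ rounds in expectation.
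\end{lemma}
\begin{proof}
All points considered lie in $\mathbb{B}_3$. Let
$\mathcal{K}(x)=\max_{p\neq0}|p(x)|^2/\cQ(p)$. This is also the variance of the
Gaussian $p(x)$.

\emph{Few points are added.} Adding $x$ multiplies $\det\cQ$ by
$1+\mathcal{K}(x)e^{-2\varphi(x)}$. This factor is at least $2$, because
$\cQ(p)\le e^L$ and $|p(x)|\ge e^{\varphi(x)+L}$. The $\mathcal{O}(D_0^2)$
eigenvalues of $\cQ$ lie between $e^{-2D_0}$ and $(1+|\cX|)e^{\mathcal{O}(D_0)}$.
So $|\cX|=\mathcal{O}(D_0^3)$ at all times.

\emph{Most draws are large at all test centers.} By Lemma \ref{peak} and the bound
on $|\cX|$, $\cQ(p_x)$ is moderate. Thus
$\mathcal{K}(x)\ge e^{2\varphi(x)-\mathcal{O}(L)}$. The centers
$(t_\tau,(E_0+iy)/W)$ that can occur in Step 3 belong to a fixed set of moderate
cardinality, since $Wt_\tau$, $E_0$ and $y$ are integers of modulus at most $W$.
We have $\Pr(|p(x)|^2\le s\mathcal{K}(x))\le s$. By a union bound, with probability
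at least $1/2$,
\begin{equation}\label{lucky}
 |p(x)|\ge e^{\varphi(x)-\mathcal{O}(L)}\quad\text{at every possible center.}
\end{equation}
It remains to show that a round satisfying \eqref{lucky} either stops or adds a
point.

\emph{A crowded trapezoid yields a point.} Use the notation of Step 3, and let
$\lambda_j$ be the eigenvalues of $H(t_\tau)$. For $|E|\le3y/4$ define the
holomorphic functions
\[
 g(E)=p\Big(t_\tau,\frac{E_0+iy+E}{W}\Big),\qquad
 F(E)=\prod_j(E_0+iy+E-\lambda_j)^{1/\kappa},\qquad f=g/F .
\]
Since $y/4\ge1$ and $ne^{-2L}\le\kappa$, we have $0\le\varphi-\log|F|\le1$ at the
corresponding points. So $|f(0)|\ge e^{-\mathcal{O}(L)}$.

Suppose that $|f|\le e^{2L}$ on $|E|=y/2$. By Jensen's formula, $f$ has
$\mathcal{O}(L)$ zeros in $|E|<y/3$. Divide $f$ by their Blaschke product for that
disc. By the Borel--Carath\'eodory inequality, the quotient has logarithmic
derivative $\mathcal{O}(L/y)$ on $|E|\le y/4$. Away from its zero, the argument of
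a Blaschke factor varies by at most $2\pi$ along the real axis. So the zeros of $f$
cut $[-y/4,y/4]$ into $\mathcal{O}(L)$ intervals, over which $\arg f$ has total
variation $\mathcal{O}(L)$.

On the other hand, $\arg F$ decreases along this segment by
\[
 \frac1\kappa\sum_j\int_{-y/4}^{y/4}\frac{y\,dE}{(E_0+E-\lambda_j)^2+y^2}.
\]
Since $|E_0-c_-(t_\tau)|\le\eta=8y$, \eqref{crowded} shows that this is at least a
constant times $k/\kappa=L^2$. For large $L$, therefore, $\arg g$ changes by more
than $2\pi$ on one of the intervals. So $\re g$ takes both signs on $[-y/4,y/4]$.

This sign change persists for $t$ slightly larger than $t_\tau$. For such $t$,
$P(t,\cdot)$ has a simple real root $z$ with $|Wz-E_0|\le y/4$. By \eqref{wide}, it
lies strictly between the arcs of $\gamma_-$ and $\gamma_+$. This contradicts their
adjacency.

Hence $\max_{|E|=y/2}|f|>e^{2L}$. Since $|f|\le e^{\mathcal{O}(D_0)}$ for
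$|E|\le3y/4$, on the test circle $f$ is within $1$ of a polynomial of degree
$\mathcal{O}(D_0)$. By Bernstein's inequality, for large $C_1$ some test point has
$|f|\ge e^{2L}/4$. At that point $|p|\ge e^{\varphi+L}$.
\end{proof}

\subsection{Uniform accuracy}

From now on, no trapezoid is crowded.

\begin{lemma}\label{dimension}
For a wide trapezoid, one can find $S$ satisfying \eqref{small} with
$\dim S=\mathcal{O}(L^4k)$. Then $\dim S'=\mathcal{O}(L^8k)$, and $Q$ is computed
at expected cost $n^\theta L^{\mathcal{O}(1)}$.
\end{lemma}
\begin{proof}
By \eqref{nu} and \eqref{markov}, $\|\hat XN-\Pi\|_F^2=\mathcal{O}(L^2k)$ on all of
$I_{\gamma_-}$. Let $\Pi_\tau$ be the value of $N^*(NN^*)^{-1}N$ at $t_\tau$. Since
$N(t_\tau)(\Id-\Pi_\tau)=0$ and the two projectors have equal rank,
\[
 \|\Pi-\Pi_\tau\|_F^2=2\|\Pi(\Id-\Pi_\tau)\|_F^2=\mathcal{O}(L^2k).
\]
Moreover, $\|\Pi_\tau-\operatorname{diag}(\Id,0)\|_F^2$ is twice the trace in
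\eqref{crowded}, so it is at most $2k$. Taking the first $n$ rows of
$\hat XN-\operatorname{diag}(\Id,0)$, and using $\|A-H\|\le1\le\eta$, we get
\[
 \|Y\|_F^2+\eta^2\|X\|_F^2=\mathcal{O}(L^2k)\quad\text{on }I_\tau .
\]
Let $\Gamma$ be the mean of $YY^*+\eta^2XX^*$ over $I_\tau$. Apply the last
inequality of \eqref{markov} to $a^*\Theta\begin{bmatrix}Y&\eta X\end{bmatrix}$ for
unit vectors $a$. It shows that \eqref{small} holds as soon as
$\|\Theta\Gamma\Theta\|<c_0L^{-2}$, for a small constant $c_0$.

If $\tr\Gamma<c_0L^{-2}$, take $S=\{0\}$. Otherwise, note that the $j$-th
eigenvalue of $\Gamma$ is at most $\tr\Gamma/j$. Randomized subspace iteration with
$\mathcal{O}(L^2\tr\Gamma)$ vectors and $\mathcal{O}(L)$ steps then finds a suitable
$S$ with probability at least $1/2$ \cite[Cor.~10.10]{HMT}. (If that many vectors
exceed $n$, take $S=\C^n$.) We repeat until a Cholesky factorization confirms the
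bound. Finally, there are $\mathcal{O}(L^2)$ polynomials $F_{jl}$, each of degree
$\mathcal{O}(L^2)$.
\end{proof}

Let $u$ solve $\cL u=0$ with $u(-1)=u_0$ and $\|u_0\|=1$. Then $u$ is entire and
$\|u\|\le e^2$ on $[-3,3]$. We split it along each wall with a Hilbert transform:
\[
 u_\gamma(t)=\frac{i}{2\pi}\,e_\gamma(t)\ \mathrm{p.v.}\!\int_{3I_\gamma}
 \frac{u(s)}{e_\gamma(s)}\,\frac{ds}{t-s},\qquad t\in I_\gamma .
\]
Call a function \emph{regular} if it is holomorphic and moderate on
$\Delta(I_\gamma,5/4)$. Such a function is a moderate polynomial of degree
$\mathcal{O}(L)$ plus a remainder that is negligible on $\Delta(I_\gamma,1)$.

\begin{lemma}\label{split}
\begin{enumerate}
\item[(i)] The function $(\cL u_\gamma)/e_\gamma$ is regular.
\item[(ii)] For an outer wall with $c_\gamma=\pm W$, the function
$(u_\gamma\mp u/2)/e_\gamma$ is regular.
\item[(iii)] Let $\eta$ be the width of $\tau$ if it is wide, and $L^7/|I_\tau|$ if
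it is thin. Then $w=(u_{\gamma_+}-u_{\gamma_-})/e_-$ extends holomorphically, with
\begin{equation}\label{band}
 \|w(t)\|\le e^{\mathcal{O}(L)}e^{2\eta\rho}\quad\text{when }
 \dist(t,I_\tau)\le\rho\ \text{ and }\ 1\le\eta\rho\le L^2 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $v=u/e_\gamma$, $M=A-c_\gamma$ and $3I_\gamma=[s_0,s_1]$. Then
$i\dot v=Mv$, and differentiating the principal value gives
\[
 \frac{\cL u_\gamma}{e_\gamma}=\frac{i}{2\pi}\left[\int_{s_0}^{s_1}
 \frac{M(s)-M(t)}{t-s}v(s)\,ds+\frac{iv(s_0)}{t-s_0}-\frac{iv(s_1)}{t-s_1}\right].
\]
Each term is regular.

(ii) Let $c_\gamma=W$. In the upper half-disc over $3I_\gamma$ we have
$\partial_y v(x+iy)=(A-W)v$ and $\|A\|\le W$. So $\|v\|\le e^2$ there. By Cauchy's
formula, the principal value equals $-\pi iv(t)$ plus an integral over the
semicircle, which is regular. For $c_\gamma=-W$, use the lower half-disc.

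(iii) Write $e_+/e_-=e^{-i\psi}$, so that $\psi$ is a real polynomial with
$\psi'=c_+-c_-$. By \eqref{markov}, $|\psi'|\le2\eta$ within distance $2\rho$ of
$I_\tau$. Both intervals of integration contain $3I_\tau$. There the two integrands
combine to $u(s)/e_-(s)$ times
\[
 \frac{e^{-i(\psi(t)-\psi(s))}-1}{t-s}.
\]
This kernel is entire in $t$, and its modulus is at most $2\eta e^{2\eta\rho}$. For
$|t-s|\ge\rho$ the bound follows from $|\operatorname{Im}\psi(t)|\le2\eta\rho$. For
$|t-s|<\rho$ it follows from $|\psi(t)-\psi(s)|\le2\eta|t-s|$. Outside $3I_\tau$ we
have $|t-s|\ge1/(2W)$, and the two integrals can be bounded separately.
\end{proof}

\begin{lemma}\label{approx}
For every unit vector $u_0$ there is $\xi_*$ with $\cR(\xi_*)\le e^{-6L}$ and
$\|\xi_*\|\le B$, where $B=e^{\mathcal{O}(L)}$ is an a priori bound.
\end{lemma}
\begin{proof}
Put $\hat u_\gamma=\pm u/2$ on outer walls and $\hat u_\gamma=u_\gamma$ on the
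others. Let $u_\tau=\hat u_{\gamma_+}-\hat u_{\gamma_-}$. Over every atom the
$u_\tau$ sum to $u$. So the choices $y_\tau=u_\tau$ and
$f_\gamma=\cL\hat u_\gamma$ would make \eqref{res} vanish. By Lemma
\ref{split}(i), these $f_\gamma$ have the required form up to negligible errors. It
suffices to approximate each $u_\tau$, with negligible error in $C^1(I_\tau)$, by a
trial function with moderate parameters. By Lemma \ref{split}(ii), $u_\tau$ differs
from $e_-w$ by a negligible error and an element of $\cB_\tau$ of degree
$\mathcal{O}(L)$.

If $\tau$ is thin, $w$ is holomorphic and moderate within distance $|I_\tau|/L^7$
of $I_\tau$. Its Chebyshev series, truncated at degree $\mathcal{O}(L^8)$, is the
required approximation.

Let $\tau$ be wide. We have $i\dot w=(A-c_-)w+f$, where
$f=(\cL u_{\gamma_+}-\cL u_{\gamma_-})/e_-$. The definition of $Y$ gives
$w=Yw+iX\dot w-Xf$, and hence $w=(\Id-\Theta)w-\Theta Xf+\cT w$. Iterating,
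\begin{equation}\label{neumann}
 w=\sum_{j<\ell}\cT^j(\Id-\Theta)w-\sum_{j<\ell}\cT^j\Theta Xf+\cT^\ell w .
\end{equation}
For $j\le\ell+1$ define $\|g\|_{(j)}=\max_{l\le j}(8\eta)^{-l}\|g^{(l)}\|_{I_\tau}$.
Let $Z$ be a matrix polynomial of degree $\mathcal{O}(L)$. Leibniz's rule,
\eqref{markov} and \eqref{wide} give
\[
 \|Zg\|_{(j)}\le(1+\mathcal{O}(L^{-5}))^j\|Z\|_{I_\tau}\|g\|_{(j)}
 \le2\|Z\|_{I_\tau}\|g\|_{(j)} .
\]
Together with \eqref{small}, this yields
\begin{equation}\label{contract}
 \|\cT g\|_{(j)}\le\tfrac{2(1+8)}{40}\|g\|_{(j+1)}\le\tfrac12\|g\|_{(j+1)},
 \qquad j\le\ell .
\end{equation}
Apply Cauchy's estimate to \eqref{band}, with $\rho=l/\eta$ for the $l$-th
derivative. Since $l!\,e^{2l}/l^l\le8^l$, the norm $\|w\|_{(\ell+1)}$ is moderate,
with a bound independent of $\ell$. By \eqref{contract}, the last term of
\eqref{neumann} is negligible in $C^1$. The first sum, which we call $s$, is
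moderate and takes its values in $S'$.

For the second sum, Lemma \ref{split}(i) gives $f=e^{-i\psi}g_+-g_-$ plus a
remainder, where $g_\pm$ are moderate polynomials of degree $\mathcal{O}(L)$. The
remainder satisfies \eqref{band} with a negligible prefactor, so by
\eqref{contract} its contribution is negligible. Moreover,
\[
 \cT(e^{-i\psi}g)=e^{-i\psi}\,\Theta(Yg+\psi'Xg+iX\dot g).
\]
Each application of $\cT$ raises the degrees of the two polynomials by
$\mathcal{O}(L)$. By \eqref{markov}, \eqref{wide} and \eqref{small}, it does not
increase their suprema.

Thus $u_\tau=e_-s+b_\tau$ up to a negligible error in $C^1$, where
$b_\tau\in\cB_\tau$ has moderate polynomials of degree $\mathcal{O}(L^2)$. Applying
$\cL$ shows that $\cL(e_-s)$ differs negligibly from some $\tilde b\in\cB_\tau$ with
moderate polynomials. So $\tilde v=Q^*e_-s$ satisfies
$i\dot{\tilde v}-A_\tau\tilde v=Q^*\tilde b$ up to a negligible error. Let $v$ be
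the exact solution of this equation with the same initial value. By Duhamel's
formula and the equation, $v-\tilde v$ is negligible in $C^1$. Then $Qv+b_\tau$ is
the required trial function.
\end{proof}

\subsection{Cost}

\begin{lemma}\label{gram}
The matrices of $\cR$ and of $\xi\mapsto y(1-)$ can be computed to any prescribed
accuracy $e^{-\mathcal{O}(L)}$ by solving at most $r^2L^{21}$ normalized problems of
size $(n',CL)$, with $1\le n'\le L^{12}n/r$ and $C$ constant. The remaining work is
$n^\theta(rL)^{\mathcal{O}(1)}$.
\end{lemma}
\begin{proof}
The residual on $I_\tau$ is
\[
 (QA_\tau-AQ)v+e_+g_++e_-g_-,
\]
where the polynomials $g_\pm$ depend linearly on $\xi$, with known moderate
coefficients. Apart from integrals of polynomials, values of carriers and endpoint
values of $v$, we need three kinds of integrals. They are $\int e^{i\psi}g$ for
scalar polynomials $g$, $\int v^*Gv$ for a matrix polynomial $G$, and
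$\int\bar e_\pm P_lv$ for the Legendre polynomials $P_l$ of $I_\tau$.

Values of carriers are found by scaling and squaring. On a thin trapezoid only the
first kind of integral occurs. There $\psi$ varies by at most $L^7$, and we expand
the exponential in its Taylor series.

On a wide trapezoid all degrees are $\mathcal{O}(L^3)$. Let
$T=1-(i\eta)^{-1}(d/dt+i\psi')$. By \eqref{markov} and \eqref{wide},
$\|Tg\|_{I_\tau}\le\frac34\|g\|_{I_\tau}$ for polynomials of such degree. The
polynomial $F=(i\eta)^{-1}\sum_{j<j_0}T^jg$ satisfies $F'+i\psi'F=g-T^{j_0}g$. With
$j_0=\mathcal{O}(L)$, the increment of $e^{i\psi}F$ gives the first integral up to a
negligible error.

The other two kinds occur only if $S'\ne\{0\}$. Let $q=L^3$ and
$\mathbf{P}=q^{-1}[P_0\Id\ \cdots\ P_q\Id]$. Append to $v$ the coefficient vectors
of its two sources in \eqref{trial}, multiplied by $qe_+$ and $qe_-$. The resulting
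vector solves the homogeneous system with matrix
\[
 \tilde A=\begin{bmatrix}A_\tau&\mathbf{P}&\mathbf{P}\\0&c_+\Id&0\\0&0&c_-\Id\end{bmatrix}.
\]
Let $Z$ be its propagator from $t_\tau$. Both kinds of integral are read off from
$\int Z^*\tilde GZ$. For the second, $\tilde G$ has the single block $G$ in the
position of $A_\tau$. For the third, it has the single block $P_l\Id$ in the column
of $v$ and in one block row belonging to $c_\pm$.

Scale $\tilde G$ to have norm at most one. As in Van Loan's identity \cite{VL},
variation of constants shows that the propagator of
\[
 \begin{bmatrix}\tilde A^\sharp&\tilde G\\0&\tilde A\end{bmatrix}
 \qquad\text{is}\qquad
 \begin{bmatrix}(Z^*)^{-1}&-i(Z^*)^{-1}\int Z^*\tilde GZ\\0&Z\end{bmatrix}.
\]
This gives the integrals and the endpoint value of $v$. The system has moderate
norm, $\sigma=\mathcal{O}(1)$ and degree $\mathcal{O}(L^3)$. Its dimension is
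$\mathcal{O}(L^3\dim S')=\mathcal{O}(L^{11}k)$. By Lemma \ref{reduce} it reduces to
$\mathcal{O}(L^6)$ normalized problems with parameter $\mathcal{O}(L)$. There are
$\mathcal{O}(L^3)$ matrices $\tilde G$ per trapezoid, and $\mathcal{O}(r^2L^{11})$
trapezoids.
\end{proof}

\begin{theorem}\label{main}
Let $\theta\in(2,3]$ be such that $n\times n$ matrices can be multiplied in
$\mathcal{O}(n^\theta)$ operations. There are a constant $a=a(\theta)$ and a
randomized algorithm with the following property. Let $m,\omega,\sigma\ge1$ and
$0<\delta<1$. Given an $n\times n$ matrix polynomial $A$ of degree at most $m$ with
$\|A\|\le\omega$ and $\|A-A^*\|\le\sigma$ on $[0,1]$, the algorithm returns a matrix
within $\delta$, in operator norm, of the propagator of $i\dot u=A(t)u$ from $0$ to
$1$. Its expected number of exact arithmetic operations is
\[
 \mathcal{O}\Big(n^\theta\big(m+\sigma+\log(n\omega/\delta)\big)^a\Big).
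\]
\end{theorem}
\begin{proof}
By Lemma \ref{reduce} it suffices to treat Integrator \ref{int} on normalized
problems. We use induction on $n$, for all large $L$ at once. The recursive calls
have smaller dimension, and there are none when $L^{12}n/r<1$.

\emph{Accuracy.} Take $B\ge1$ from Lemma \ref{approx} and put $\alpha=e^{-3L}/B$.
Compute the matrices of Lemma \ref{gram} within $\alpha^2$. For a unit vector $u_0$,
comparing the minimizer $\xi$ with $\xi_*$ gives
\[
 \cR(\xi)+\alpha^2\|\xi\|^2\le\cR(\xi_*)+3\alpha^2B^2+2\alpha^2\le6e^{-6L}.
\]
Over each atom the sources $f_\gamma$ telescope to zero, so $\cL y$ is the sum of
the residuals in \eqref{res}. Duhamel's formula, with the jumps included, and the
Cauchy--Schwarz inequality give
\[
 \|y(1-)-u(1)\|\le(rL)^{\mathcal{O}(1)}\sqrt{\cR(\xi)}\le e^{-2L}.
\]
Since $\|\xi\|\le3B$, evaluating $y(1-)$ adds an error of at most $3B\alpha^2$. The
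output is linear in $u_0$, so its error in operator norm is below $e^{-L}$.

\emph{Cost.} Step 3 is one positive definite linear system of order
$n(rL)^{\mathcal{O}(1)}$ with $n$ right-hand sides. By Remark \ref{round} and Lemmas
\ref{stop}, \ref{dimension} and \ref{gram}, the expected work outside the recursive
calls is at most $n^\theta L^{a_0}$ for some $a_0=a_0(\theta)$. We claim that the
total is at most $2n^\theta L^{a_0}$. By induction, the calls cost at most
\[
 r^2L^{21}\cdot2\Big(\frac{L^{12}n}{r}\Big)^{\theta}(CL)^{a_0}
 \le2C^{a_0}L^{57}r^{2-\theta}\,n^\theta L^{a_0}
 \le\frac{2C^{a_0}}{L}\,n^\theta L^{a_0}.
\]
This proves the claim for $L\ge2C^{a_0}$.
\end{proof}

\begin{Remark}
If $A$ is holomorphic and bounded by $\omega$ on a fixed neighborhood of $[0,1]$,
Chebyshev interpolation reduces it to the polynomial case with
$m=\mathcal{O}(\sigma+\log(\omega/\delta))$. Only that many evaluations of $A$ are
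needed.
\end{Remark}

\section{Examples}

In this section $K$ is a real symmetric $d_f\times d_f$ matrix polynomial of degree
at most $m$, with $\mu^{-1}\Id\le K\le\mu\Id$ on $[0,1]$. We take
$0<\epsilon,\delta<1$ and put $\Lambda=m+\mu+\log(d_f/(\epsilon\delta))$.

\subsection{The case of a prescribed slow path}

\begin{corollary}\label{symp}
An exactly symplectic matrix within $\delta$ of the time-one flow of \eqref{osc}
can be computed in $d_f^\theta\Lambda^{\mathcal{O}(1)}$ expected operations.
\end{corollary}
\begin{proof}
Fix $t_0\in[0,1]$. Write $K(t_0)=R_0^TR_0$ and $K=R_0^T(\Id+E)R_0$. By Markov's
inequality, $\|E\|\le1/2$ on a complex disc about $t_0$ with radius of order
$(m\mu)^{-2}$. There $R=(\Id+E)^{1/2}R_0$ is holomorphic, and $R^TR=K$. The vector
$u=(Rx,\sqrt\epsilon\,\dot x)$ satisfies \eqref{ode} with
\[
 A=i\begin{bmatrix}\dot RR^{-1}&\epsilon^{-1/2}R\\-\epsilon^{-1/2}R^T&0\end{bmatrix}.
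\]
On the middle third of the real diameter, $\|A-A^*\|=\mathcal{O}(m^2\mu^2)$. Cover
$[0,1]$ by $\mathcal{O}(m^2\mu^2)$ such intervals. On each, replace $A$ by a Taylor
polynomial and apply Theorem \ref{main}. The energy
$\|u\|^2=x^TKx+\epsilon\|\dot x\|^2$ grows by a factor of at most
$e^{\mathcal{O}(m^2\mu^2)}$ overall. So for any $\delta'$ with
$\log(1/\delta')=\Lambda^{\mathcal{O}(1)}$, we obtain at the stated cost a real
matrix $\tilde F$ within $\delta'$ of the flow.

Order the coordinates in conjugate pairs, so that the symplectic matrix
$\mathbb{J}$ is block diagonal. The skew-symmetric matrix
$\Omega=\tilde F^T\mathbb{J}\tilde F$ is close to $\mathbb{J}$. Split the pairs into
two nearly equal groups. Congruence by
$\left[\begin{smallmatrix}\Id&-\Omega_{11}^{-1}\Omega_{12}\\0&\Id\end{smallmatrix}\right]$
makes $\Omega$ block diagonal. Recurse on the two blocks, and rescale one
coordinate in each final $2\times2$ block. In $\mathcal{O}(d_f^\theta)$ operations
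this gives $T$ with $T^T\Omega T=\mathbb{J}$. Errors grow by a constant factor per
level, so $\|T-\Id\|\le(2d_f)^{\mathcal{O}(1)}\|\Omega-\mathbb{J}\|$. Return
$\tilde FT$, with $\delta'$ chosen small enough.
\end{proof}

\subsection{The case of one slow variable}

Now regard the argument of $K$ as a slow coordinate $q\in[0,1]$. Fix a step
$0<h\le1$, and put
\[
 F(q)=\exp\left(h\begin{bmatrix}0&\Id\\-\epsilon^{-1}K(q)&0\end{bmatrix}\right),
 \qquad \mathbb{J}=\begin{bmatrix}0&\Id\\-\Id&0\end{bmatrix}.
\]
The stiff substep of \cite{TOM} maps the fast state $z$ to $F(q)z$ and adds
$\frac12(F(q)z)^T\mathbb{J}F'(q)z$ to the slow momentum.

\begin{corollary}\label{step}
After $d_f^\theta\Lambda^{\mathcal{O}(1)}$ expected operations of preprocessing,
this substep can be evaluated for any $q\in[0,1]$ and any $z$, within
$\delta(\|z\|+\|z\|^2)$, in $d_f^2\Lambda^{\mathcal{O}(1)}$ operations.
\end{corollary}
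\begin{proof}
With $R$ as above and $T=\operatorname{diag}(R,\sqrt\epsilon\,\Id)$, we have
$F=T^{-1}e^{-iH}T$ for the Hermitian matrix
$H=ih\epsilon^{-1/2}\left[\begin{smallmatrix}0&R\\-R^T&0\end{smallmatrix}\right]$.
On each interval replace $R$ and $R^{-1}$ by Taylor polynomials, and use Theorem
\ref{static}. Since $\log(1+\|F''\|)=\mathcal{O}(\Lambda)$, a difference quotient of
two evaluations at accuracy $e^{-\mathcal{O}(\Lambda)}$ gives $F'(q)z$.
\end{proof}

Here the slow path need not be known in advance. The evaluated substep is close to
a symplectic map, but we do not claim that it is exactly symplectic.

\section{Related work}

\paragraph{Stiff integration:}
Methods for state-dependent fast frequencies include the splitting of \cite{TOM},
the homogenization schemes of Dobson, Le Bris and Legoll \cite{DLL}, and the
projected impulse methods of Lubich and Weiss \cite{LW}. They treat the nonlinear
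coupling, which Theorem \ref{main} does not. Adiabatic integrators
\cite{JL}, \cite[Ch.~XIV]{HLW} work in the instantaneous eigenbasis, and their
error bounds depend on the spectral gaps.

The closest work on \eqref{ode} is the phase function solver of Hu and Bremer
\cite{HB}. In their experiments its running time is independent of the frequency.
It is designed for systems of modest order with distinct eigenvalues, and it
handles turning points by splitting the interval. We know of no earlier algorithm
for \eqref{ode} that is both polylogarithmic in $\omega/\delta$ and of matrix
multiplication order in $n$, even for $\theta=3$ and $\deg A=1$.

\paragraph{Matrix exponentiation:}
A single matrix can be exponentiated by scaling and squaring, or approximately
diagonalized in nearly matrix multiplication time \cite{BGKS}. Faster methods exist
for matrices with hierarchical low rank structure \cite{CKR}. For parameter
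dependent matrices, reduced subspaces are used to approximate extreme eigenvalues
\cite{MMG}. Theorem \ref{static} covers the whole spectrum of a dense one-parameter
family. The block triangular identity in Lemma \ref{gram} is the time-dependent
form of Van Loan's \cite{VL}, which \cite{TOM} uses for the force on the slow
variables. Here it makes the problem reduce to smaller instances of itself.

\paragraph{Tools:}
The count of about $r^2$ cells, each meeting about $n/r$ levels, is modeled on
cuttings of line arrangements \cite{Cl,CF}. Cutting along an algebraic curve follows
the spirit of polynomial partitioning \cite{GK}. Lemma \ref{peak} is Demailly's
approximation argument \cite{De}, and the determinant potential in Lemma \ref{stop}
is the one familiar from the ellipsoid method. Iterating a contraction modulo a
small subspace, as in \eqref{neumann}, resembles the argument of Bebendorf and
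Hackbusch \cite{BH} for elliptic problems. The scalar oscillatory integrals are
computed by Levin's idea \cite{Le}.

\appendix
\section{Appendix: exponentiating a slowly varying family}

\begin{theorem}\label{static}
Let $H$ be an $n\times n$ matrix polynomial of degree at most $m$ that is Hermitian,
with norm at most $\omega$, on $[0,1]$. Let $\omega\ge1$, $0<\delta<1$ and
$\Lambda=2+m+\log(n\omega/\delta)$. After $n^\theta\Lambda^{\mathcal{O}(1)}$ expected
operations of preprocessing, $e^{-iH(t)}v$ can be computed within $\delta\|v\|$, for
any $t\in[0,1]$ and any $v$, in $n^2\Lambda^{\mathcal{O}(1)}$ deterministic
operations.
\end{theorem}
\begin{proof}
After subdividing and truncating as in Lemma \ref{reduce}, we may assume that $H$ is
normalized of size $(n,L)$, that $t\in[-1,1]$ and $\|v\|=1$, and that the target
accuracy is $e^{-L}$. Put $M=2^{7L}$ and $A=MH$. Apply Procedure \ref{curve} and
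Lemma \ref{dimension} to $A$, with parameter $6L$. Below, $r$, $k$, $W$ and $D$ refer
to this parameter.

Call $\tau$ \emph{short} if $|I_\tau|\le e^{-4L}$. For each short trapezoid we store
$e^{-iH(t_\tau)}$, computed by scaling and squaring. Since $\|H'\|\le e^{2L}$, this
answers all queries with $t\in I_\tau$. Atoms are short. So for any other $t$, the
walls $c_0,\ldots,c_s$ over $t$ are not dummies, and every thin trapezoid over $t$
has $|c_{j+1}-c_j|\le(6L)^7e^{4L}\le M$.

\emph{Splitting the vector.} Let
\[
 g(x)=\prod_{1\le2^j\le4W}(x+2^j)^{L^3},\qquad
 f(x)=\frac{g(-x)^2}{g(x)^2+g(-x)^2}.
\]
The denominator is positive on the real line, $0\le f\le1$, and $f(-x)=1-f(x)$. For
$1\le x\le4W$, every ratio $|x-2^j|/(x+2^j)$ is at most $1$ and one is at most
$1/3$. So $f(x)\le9^{-L^3}$ there. Put
\[
 v_j=\big[f(A(t)-c_{j+1}(t))-f(A(t)-c_j(t))\big]v .
\]
Up to errors $\mathcal{O}(9^{-L^3})$, these vectors sum to $v$, and $v_j$ lies in the
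spectral subspace of $A(t)$ for $[c_j-2,c_{j+1}+2]$.

To compute them we must solve, for each wall, a linear system whose matrix is a
polynomial in $t$ of degree $L^{\mathcal{O}(1)}$, invertible for all real $t$. After
its constant term is factored out, its inverse is the leading block of
$(\Id-tZ)^{-1}$, where $Z$ is a block companion matrix of order
$n_1=nL^{\mathcal{O}(1)}$. Keller-Gehrig's algorithm \cite{KG} finds, in
$\mathcal{O}(n_1^\theta\log n_1)$ operations, a similarity taking $Z$ to block upper
triangular form with companion diagonal blocks. This is a Hessenberg form. We store
it, and each solve then costs $\mathcal{O}(n_1^2)$.

\emph{Thin trapezoids.} The relevant spectrum of $H-c_j/M$ lies in $[-2,2]$. We
apply to $v_j$ the Taylor polynomial of $e^{-i(H-c_j/M)}$ of degree $\mathcal{O}(L)$,
and multiply by $e^{-ic_j/M}$. The part of $v_j$ outside that spectral subspace is
amplified by at most $e^{\mathcal{O}(L^2)}$, so it remains negligible.

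\emph{Wide trapezoids.} Let $a$ be a unit eigenvector of $A(t)$ with eigenvalue
$c_-(t)+\lambda$, where $|\lambda|\le2\eta$. Then $a=(Y+\lambda X)a$, and so
\[
 a=(\Id-\Theta)a+\Theta(Y+\lambda X)a,\qquad\|\Theta(Y+\lambda X)\|\le3/40 .
\]
Let $S''$ be the span of the images of $S$ under all coefficients, in $t$ and
$\lambda$, of $(\Theta(Y+\lambda X))^j$ with $0\le j<\ell$. Its dimension is
$\mathcal{O}(L^8k)$. Iterating the last identity shows that $a$ is negligibly far
from $S''$. Since $n\le e^L$, the same holds for $e^{-ixH(t)}v_j$, uniformly in real
$x$. Let the columns of $Q$ be an orthonormal basis of $S''$. Duhamel's formula
gives, up to a negligible error,
\[
 e^{-iH(t)}v_j=Q\,e^{-iQ^*H(t)Q}\,Q^*v_j .
\]
We preprocess and query $Q^*HQ$ recursively, with parameter $2L$. At most $D$ terms
are added, so the total error is below $e^{-L}$.

\emph{Cost.} Preprocessing makes $\mathcal{O}(r^2L^{11})$ calls of dimension
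$\mathcal{O}(L^8n/r)$, so the induction in Theorem \ref{main} applies. A query takes
$n^2L^{\mathcal{O}(1)}$ operations and $\mathcal{O}(rL^4)$ queries of that dimension.
Since $rL^4(L^8/r)^2\le1/L$, the same induction, with exponent $2$, gives the bound
$n^2L^{\mathcal{O}(1)}$.
\end{proof}

\end{document}
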